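# Optimal Convergence Rates and Code Lengths for Boosted Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang et al. learn a weighted Hamming distance from labeled pairs by boosting, and their main theorem bounds the objective by a product of data-dependent spectral factors. We show that this bound fails as stated, and we replace it with a guarantee that is explicit and optimal in the worst case. For n training points, the fraction of the objective that T bits can be guaranteed to remove is Θ(T/n²) for T ≤ (n − 3)/12. With 6n bits, every labeled pair can be fitted and the objective made arbitrarily small. General boosting bounds require quadratically many bits for this. If every point has at most Δ labeled partners, then O(Δ log* Δ) bits suffice regardless of n, and Ω(Δ) are necessary. Preserving a complete visual ranking as well as the labels takes Θ(n log n) bits. All constructions run in polynomial time.

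**Index Terms**—Distance metric learning, boosting, binary codes, convergence rate, image retrieval.

## 1 Introduction

A medical image retrieval system should return cases that are relevant to the query and that also look like it. Yang et al. [1] build such a system by learning binary features from labeled pairs and comparing images by a weighted Hamming distance. Each round of their boosting algorithm adds one bit to every stored image. Its convergence rate therefore determines the size of the representation.

### 1.1 Convergence with Side Information

The main result of [1], its Theorem 3.5, states that round t shrinks a bound on the objective by a factor $1-\gamma_t$. Here $\gamma_t$ is a ratio of eigenvalues computed during the run. No lower bound on $\gamma_t$ is given, so the theorem does not say how many bits are needed. Moreover, we show that no choice of binary feature achieves the stated factor in general.

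We determine the best guarantee for the same objective and the same family of distances (Theorem 3.7). It has two regimes. In the worst case, codes much shorter than n remove only a fraction Θ(1/n²) of the objective per bit. By length 6n, the objective can be made arbitrarily small. The second regime rests on a small dictionary of bits that simulates certain negative weights with positive ones.

### 1.2 Semantic Labels and Visual Ranking

Labels say which images should be retrieved, while visual similarity says in what order. We show that preserving this order in full costs exactly one more logarithmic factor.

Section 2 reviews earlier work. Section 3 presents the algorithm and its analysis, and Section 4 applies the results to retrieval. Proofs are in the appendices.

## 2 Related Work

Shen et al. [3] prove convergence of a boosting method for Mahalanobis metrics, without a rate. Lin et al. [4] learn weighted Hamming distances by column generation. Cakir et al. [5] fit an affinity matrix by binary matrix pursuit and prove that the residual is monotone, allowing weights of either sign.

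For N constraints and normalized margin η, AdaBoost [2] uses $O(\eta^{-2}\log N)$ hypotheses. Grønlund et al. [6] sharpen the logarithm. In our problem η can be O(1/n), so such bounds are at least quadratic in n. The same small margin makes the $O(n/\epsilon^2)$ cut sparsifiers of Newman and Rabinovich [12] too long when applied directly.

Breuer [7] showed that every graph is obtained by thresholding a Hamming distance. Neyshabur et al. [8] showed that an exact unweighted code can require n/2 bits. We use their instance, and bound the whole loss curve under arbitrary weights. Linear dimension bounds are known for ordinal embeddings with real coordinates [9], [10], [11], but one real coordinate can cost n − 1 bits. We know of no earlier subquadratic code length for arbitrary labels with nonnegative weights.

Several of our tools are borrowed. Geometric weights are the usual way to turn a decision list [14] into a threshold function. Splitting a graph by the local lemma is standard [15], and our rounding comes from discrepancy theory [17], [18], [19]. Section 3.5 combines Krivine's sine transform [20] with spectral sparsification [13]. The counting in Section 4.1 follows [9], [10].

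## 3 An Optimal Framework for Distance Metric Learning

### 3.1 Preliminaries

We identify the training points with $[n]=\{1,\dots,n\}$. The side information $\mathcal P$ gives each pair of distinct points a label $y_{ij}=y_{ji}$, which is +1 (similar), −1 (dissimilar), or 0 (unlabeled). Two points are *partners* if their label is nonzero. Let Δ ≤ n − 1 bound the number of partners of a point.

A *triple* is an $(i,j,k)$ with $y_{ij}=-1$ and $y_{ik}=+1$. We write $\log^*\Delta$ for the number of applications of $\log_2$ needed to bring Δ to at most 1.

### 3.2 Definition of Distance Function

As in [1], a *T-bit distance* has the form

$$d_{ij}=\sum_{t=1}^T\alpha_t\,(f_t(i)-f_t(j))^2,\qquad f_t\in\{-1,1\}^n,\quad \alpha_t\ge0. \tag{1}$$

It satisfies the triangle inequality. We say that d *separates* $\mathcal P$ if there is a θ with $y_{ij}(\theta-d_{ij})\ge1$ for all labeled pairs.

**Remark 1.** We allow all sign vectors. This is the nonlinear case of [1] with a strictly positive definite kernel and distinct points, since $K\mathbf u=f$ is then always solvable. Our lower bounds also cover any restricted family of classifiers.

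For a set S, let the *cut* $\delta_S(i,j)$ indicate that exactly one of i, j lies in S. Let $\kappa_S(i,j)$ indicate that both do. A T-bit distance is precisely a nonnegative combination of T cuts. On pairs of distinct points,

$$2\kappa_S=\sum_{u\in S}\delta_{\{u\}}-\delta_S. \tag{2}$$

Let $\mathcal V_q$ be the linear span of the constants, the singleton cuts $\delta_{\{u\}}$, and the prefix cuts $\delta_{[l]}$, viewed as functions on pairs of distinct elements of $[q]$. By (2), it contains $\kappa_S$ for every prefix or suffix S. The next lemma lets us use its elements with either sign.

**Lemma 3.1.** *There is an explicit dictionary of at most 5q cuts of $[q]$ such that every element of $\mathcal V_q$ is a real constant plus a nonnegative combination of these cuts.*

For sparse side information we apply the lemma to colors. Color the points from $[q]$ so that partners get different colors. An *interval vector* is a $g\in\{-1,0,1\}^n$ whose support consists of all points with colors in some interval.

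A *certificate* is such a coloring, together with M interval vectors $g_s$ and positive integer weights $w_s$, for which $H=\sum_s w_sg_sg_s^\top$ satisfies $y_{ij}H_{ij}\ge1$ on all labeled pairs. Its *cost* is $4M+5q$.

**Lemma 3.2.** *A certificate of cost T yields a separating distance with at most T bits.*

Both lemmas are proved in Appendix A.

### 3.3 Objective Function

The objective of [1] is

$$F(d)=\sum_{\text{triples }(i,j,k)}\exp(d_{ik}-d_{ij}).$$

Its initial value $F_0=F(0)$ is the number of triples, which we take to be positive whenever F is discussed. The *normalized margin* of d is the minimum over triples of $(d_{ij}-d_{ik})/(4\sum_t\alpha_t)$.

Let $\mathcal B_m$ consist of two groups of m points, with pairs inside a group dissimilar and pairs across the groups similar.

**Lemma 3.3.** *On $\mathcal B_m$, every T-bit distance with $1\le T\le(m-1)/6$ satisfies*

$$F(d)\ge F_0\Big(1-\frac{5T}{m(m-1)}\Big).$$

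*For any number of bits, the normalized margin is at most $1/(m-1)$.*

We can now examine [1, Theorem 3.5]. Let $\mu_i^\pm$ count the partners of i with label ±1. Put $S^\pm_{ij}=\frac12 I[y_{ij}=\mp1]\,(\mu_i^\pm+\mu_j^\pm)$, and let $L^\pm$ be the corresponding graph Laplacians. For the first round, that theorem asserts $F_1\le(1-\gamma_0)F_0$, where

$$\gamma_0=\frac{\lambda_{\max}(L^+-L^-)^2}{8\lambda_{\max}(S^++S^-)\,(\lambda_{\max}(L^+)+\lambda_{\max}(L^-))}.$$

**Proposition 3.4.** *For every T and ε > 0, there is an instance with $\gamma_0\ge1/16$ on which every T-bit distance has $F(d)\ge(1-\epsilon)F_0$.*

Appendix B proves both statements. The proposition shows that changing constants cannot repair the spectral bound. The gap is in (22) of [1], where a maximum over sign vectors is replaced by an eigenvalue.

### 3.4 Optimization Algorithm

For short codes we use a boosting step that always makes progress.

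**Lemma 3.5.** *Given any current distance, one can compute a new bit and weight, in polynomially many operations, that multiply F by at most $\sqrt{1-(\Delta+1)^{-2}}$.*

For longer codes we choose the bits jointly. Let $A_l=\{l\}\cup\{i<l:y_{il}=1\}$, and define

$$\psi=\sum_{l=2}^n2^{n-l}\,(\kappa_{[l]}-2\kappa_{A_l}). \tag{3}$$

Consider a labeled pair i < j. The bracket in (3) is 0 for l < j, equals $-y_{ij}$ for l = j, and has absolute value at most 1 for l > j. Since $\sum_{l>j}2^{n-l}=2^{n-j}-1$, we obtain $-y_{ij}\psi(i,j)\ge1$.

By (2), ψ is $\sum_l2^{n-l}\delta_{A_l}$ plus an element of $\mathcal V_n$. Lemma 3.1 therefore gives $\psi=d-\theta$, where d has at most 6n bits. This distance separates $\mathcal P$, and its dictionary weights can be found by linear programming.

When Δ is small, a much shorter code exists.

**Lemma 3.6.** *There is an absolute constant C such that, for Δ ≥ 2, a certificate of cost at most $C\Delta\log^*\Delta$ can be found in expected polynomial time.*

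The proofs of Lemmas 3.5 and 3.6 are in Appendices C and D. Fig. 1 summarizes the algorithm, with

$$T^*=\min\{6n,\ C\Delta\log^*\Delta\}.$$

> - Input: $\mathcal P$, a budget of T bits, and ε ∈ (0, 1).
> - If $T<T^*$, start from d = 0 and add T bits by Lemma 3.5.
> - If $T\ge T^*$:
>   - Build a separating distance from (3), or from Lemmas 3.6 and 3.2, whichever is shorter.
>   - Multiply its weights by $\frac12\ln(1/\epsilon)$.

Fig. 1. Distance learning with a budget of T bits.

**Theorem 3.7 (main theorem).** *For every $\mathcal P$, the algorithm in Fig. 1 returns a distance d with at most T bits and the following properties.*

1. *If $T<T^*$, then $F(d)\le F_0\,\big(1-(\Delta+1)^{-2}\big)^{T/2}$.*
2. *If $T\ge T^*$, then d orders every triple correctly and $F(d)\le\epsilon F_0$.*

*Conversely, for all n > Δ ≥ 14, there is an instance on which every distance with $1\le T\le(\Delta-2)/12$ bits satisfies*

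$$F(d)\ge F_0\,(1-24T/\Delta^2).$$

*Proof.* Part 1 is Lemma 3.5 applied T times. A separating distance has $d_{ik}-d_{ij}\le-2$ on every triple, which gives part 2.

For the converse, take $\mathcal B_m$ with $m=\lceil\Delta/2\rceil$ and leave the other points unlabeled. Apply Lemma 3.3, noting that $5/(m(m-1))\le20/(\Delta(\Delta-2))\le24/\Delta^2$. ∎

In particular, let $\rho(n,T)=\max_{\mathcal P}\inf_dF(d)/F_0$, taken over instances on n points and T-bit distances. This is the best guarantee that any algorithm can offer. Taking Δ = n − 1 and using $e^{-x}\le1-x/2$ on [0, 1] gives

$$\frac{T}{4n^2}\le1-\rho(n,T)\le\frac{24T}{(n-1)^2}\quad\text{for }1\le T\le\frac{n-3}{12},$$

$$\rho(n,T)=0\quad\text{for }T\ge6n.$$

**Remark 2.** Lemma 3.5 applies to any current distance. One may therefore also try the spectral bit of [1] in each round and keep the better of the two, without losing the guarantee.

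### 3.5 Preserving Visual Similarity

Visual similarity is graded, so preserving it requires control over the values of the distances. Fitting the residual in stages of O(n) bits halves an error bound at every stage.

**Theorem 3.8.** *Let $r_{ij}=r_{ji}\in[-1,1]$ and 0 < ε ≤ 1/2. There is a distance with $O(n\log(n/\epsilon))$ bits such that*

$$|d_{ij}-\theta-r_{ij}|\le\epsilon\quad\text{for all }i\ne j,\qquad\text{where }\theta=2\sum_t\alpha_t\le5n.$$

*It can be found with an expected polynomial number of real arithmetic operations and Gaussian samples.*

The proof is in Appendix E.

## 4 Applications

### 4.1 Complete Retrieval Lists

Suppose that the pairs are ranked by visual dissimilarity, with distinct ranks $v_{ij}\in\{1,\dots,\binom n2\}$. Call d *faithful* if two conditions hold for every query i:

- It lists similar points first, unlabeled points next, and dissimilar points last.
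- Within each of these groups, it strictly follows the visual ranking.

**Corollary 4.1.** *There is always a faithful distance with O(n log n) bits and normalized margin at least 1/(20n). Both orders are optimal. In particular, some Euclidean visual rankings need $(\frac12-o(1))\,n\log_2n$ bits even without labels.*

The proof is in Appendix E.

### 4.2 Comparison to Earlier Guarantees

Table 1 compares code lengths. The $O(n^2)$ entries follow from Carathéodory's theorem for the cone of cuts. The $O(\Delta^2\log n)$ entry is the AdaBoost bound with the step of Lemma 3.5.

TABLE 1. Worst-Case Number of Bits

| Task | General tools | This paper | Lower bound |
|---|---|---|---|
| All triples, n points | O(n²) | 6n | Ω(n) |
| All triples, at most Δ partners | O(Δ² log n) | O(Δ log* Δ) | Ω(Δ) |
| Faithful retrieval lists | O(n²) | O(n log n) | Ω(n log n) |

## 5 Conclusion and Discussions

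In terms of n, we have determined up to constant factors the worst-case decay of the objective of [1] for short codes, the length at which it vanishes, and the length needed to preserve a visual ranking. In terms of Δ, a factor log* Δ in the length remains open.

Like the theorem they replace, our results concern the training data. The upper bounds need classifiers rich enough to interpolate sign vectors. The weights in the 6n-bit code span an exponential range, whereas Corollary 4.1 attains the optimal order of margin with a logarithmic factor more bits. We do not know whether linear length and margin Ω(1/n) can be achieved together.

## Appendix A: Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Take $N=2^p$ with $q\le N<2q$. We work on $[N]$ and restrict to $[q]$ at the end. Identify i with the binary expansion of i − 1 in $\mathbb F_2^p$.

The *blocks of level ℓ* are the consecutive intervals of length $2^\ell$ that partition $[N]$. For a block of positive level, let U and V be its left and right halves, and let S be the set of points before it. The dictionary consists of the cuts of

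- all singletons,
- the Walsh sets $W_a=\{i:\langle a,i\rangle=1\}$ for nonzero $a\in\mathbb F_2^p$, and
- the sets $S\cup U$ and $S\cup V$ for every block of positive level.

Let $\mathcal K$ be the set of real constants plus nonnegative combinations of these cuts. Then $\mathcal L=\mathcal K\cap(-\mathcal K)$ is a linear space containing the constants. We use the following observation.

(∗) *If a sum of dictionary cuts lies in $\mathcal L$, then so does each term.*

Indeed, the negative of one term equals the sum of the others minus the whole sum, and this lies in $\mathcal K$.

The singleton cuts sum to 2, and the Walsh cuts sum to N/2. By (∗), they all lie in $\mathcal L$.

Let $B_\ell$ indicate that two points are in different blocks of level ℓ. Summing $\delta_{W_a}$ over the nonzero a supported on the leading p − ℓ digits gives $2^{p-\ell-1}B_\ell$. Hence $B_\ell\in\mathcal L$ for $0\le\ell\le p$.

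For each block, checking the possible positions of i and j gives

$$\delta_{S\cup U}+\delta_{S\cup V}=\delta_S+\delta_{S\cup U\cup V}+2\,I[\text{one point is in }U\text{ and the other in }V].$$

Summing over the blocks of level ℓ yields

$$\sum(\delta_{S\cup U}+\delta_{S\cup V})=\sum(\delta_S+\delta_{S\cup U\cup V})+2(B_{\ell-1}-B_\ell). \tag{4}$$

We claim that $\delta_{[l]}\in\mathcal L$ whenever $2^\ell$ divides l, and we argue by downward induction on ℓ. For ℓ = p these cuts are zero. If the claim holds for ℓ, then the right side of (4) lies in $\mathcal L$. By (∗), so does every $\delta_{S\cup U}$ on the left. These are the prefixes whose lengths are odd multiples of $2^{\ell-1}$, so the claim holds for ℓ − 1. Thus $\mathcal V_N\subseteq\mathcal L\subseteq\mathcal K$.

Finally, restrict to $[q]$ and discard zero cuts and duplicates. Distinct blocks have distinct values of $|S\cup U|$. If $|S\cup U|\ge q$, then $S\cup V$ restricts to a prefix. There remain at most q singletons, 2q Walsh sets, q prefixes, and q other sets. ∎

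**Lemma 3.2.** Let g be an interval vector. Let P and Q be the sets of points colored below and above its interval. Averaging over the four sign vectors $f=g\pm\mathbf 1_P\pm\mathbf 1_Q$ gives

$$-g_ig_j=\operatorname{avg}_f\tfrac12(f_i-f_j)^2-1+\kappa_P(i,j)+\kappa_Q(i,j).$$

When i and j have different colors, the last three terms form an element of $\mathcal V_q$ evaluated at their colors. Sum over the certificate with weights $w_s$, apply Lemma 3.1 once, and pull the dictionary cuts back to the points.

We obtain $-H_{ij}=d_{ij}-\theta$ on all differently colored pairs, where d has at most 4M + 5q bits. All labeled pairs are differently colored. ∎

## Appendix B: Proofs of Lemma 3.3 and Proposition 3.4

**Lemma 3.3.** Call the groups A and B, so that $F_0=2m^2(m-1)$. Put $z_i=(\sqrt{\alpha_t}f_t(i))_t\in\mathbb R^T$. These vectors have equal norms, and $d_{ij}=\|z_i-z_j\|^2$. Let $\bar z_A$ and $\bar z_B$ be the group means. For $i,j\in A$, define

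$$t_i=\frac1m\sum_{k\in B}d_{ik},\qquad\tau=\sum_{i\in A}t_i,\qquad Z_{ij}=t_i-d_{ij}=2\langle z_i,z_j-\bar z_B\rangle.$$

By Jensen's inequality, the triples with first point in A contribute at least $m\sum_{i\ne j}e^{Z_{ij}}$ to F.

Let Π be the orthogonal projection onto the column space of Z. Since Z has rank at most T, we have $\operatorname{tr}\Pi=\|\Pi\|_F^2\le T$. For i ≠ j, set

$$u_{ij}=\frac32\Big(\Pi_{ij}-\frac{\Pi_{jj}}{m-1}\Big).$$

We have $\Pi_{ij}^2\le\Pi_{jj}-\Pi_{jj}^2\le1/4$ and $m-1\ge6$. It follows that

$$u_{ij}\ge-1,\qquad\sum_{i\ne j}u_{ij}^2\le\tfrac94\big(1+6^{-1/2}\big)^2\,T\le5T. \tag{5}$$

Fix j. From $\Pi Z=Z$ and $Z_{jj}=t_j$ we get $\sum_{i:i\ne j}\Pi_{ij}Z_{ij}=(1-\Pi_{jj})t_j$. The triangle inequality gives $d_{ij}\ge t_j-t_i$, so $\sum_{i:i\ne j}Z_{ij}\le2\tau-(m-1)t_j$. Combining these facts and summing over j,

$$\sum_{i\ne j}u_{ij}Z_{ij}\ge\frac32\sum_j\Big(t_j-\frac{2\tau\,\Pi_{jj}}{m-1}\Big)\ge\frac32\,\tau\Big(1-\frac{2T}{m-1}\Big)\ge\tau. \tag{6}$$

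For v ≥ 0, we have $e^x\ge vx+v-v\ln v\ge vx+2v-v^2$. With v = 1 + u this reads $e^x\ge1+(1+u)x-u^2$. Using (5), (6), and $\operatorname{tr}Z=\tau$,

$$\sum_{i\ne j}e^{Z_{ij}}\ge m(m-1)-5T+\sum_{i,j\in A}Z_{ij}.$$

The last sum equals $2m^2\langle\bar z_A,\bar z_A-\bar z_B\rangle$. Adding its counterpart for B gives $2m^2\|\bar z_A-\bar z_B\|^2\ge0$. Hence $F\ge m\,(2m(m-1)-10T)$, as claimed.

The quantity τ is the same for both groups. So, for any T, the same nonnegative total shows that the average of $d_{ij}-d_{ik}$ over all triples is at most $\tau/(m(m-1))$. Since $\tau\le4m\sum_t\alpha_t$, the margin bound follows. ∎

**Proposition 3.4.** Take m disjoint copies of $\mathcal B_m$ and one further copy with all labels reversed. Pairs from different copies are unlabeled.

Every row of $S^+$ and of $S^-$ sums to $a=m(m-1)$. Thus $\lambda_{\max}(S^++S^-)=2a$ and $\lambda_{\max}(L^\pm)\le2a$. Let x be +1 and −1 on the two groups of the reversed copy, and 0 elsewhere. Then $L^+x=2ax$ and $L^-x=0$, so

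$$\gamma_0\ge\frac{4a^2}{8\cdot2a\cdot4a}=\frac1{16}.$$

All copies have equally many triples. For m ≥ 6T + 1, Lemma 3.3 gives

$$\frac{F(d)}{F_0}\ge\frac m{m+1}\Big(1-\frac{5T}{m(m-1)}\Big),$$

which tends to 1 as m grows. ∎

## Appendix C: Proof of Lemma 3.5

Give each triple probability proportional to $\exp(d_{ik}-d_{ij})$. For a labeled pair e, let $w_e$ be the probability that e is $\{i,j\}$ or $\{i,k\}$. Then $\sum_ew_e=2$.

By Vizing's theorem, the labeled pairs can be split into Δ + 1 matchings in polynomial time [21]. One matching has weight at least 2η, where $\eta=1/(\Delta+1)$.

For a sign vector f, put $h(i,j,k)=\frac12(f_if_k-f_if_j)\in[-1,1]$. Its mean over the triples is

$$\bar h=\tfrac12\sum_{e=\{u,v\}}w_e\,y_{uv}f_uf_v.$$

Choose f uniformly subject to $f_uf_v=y_{uv}$ on the matching. All other pairs contribute zero in expectation, so $\mathbb E\bar h\ge\eta$. The method of conditional expectations finds an f with $\bar h\ge\eta$.

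Adding f with weight β/4 multiplies the term of each triple by $e^{-\beta h}\le\cosh\beta-h\sinh\beta$. With $\tanh\beta=\eta$, the objective is multiplied by at most $\cosh\beta-\eta\sinh\beta=\sqrt{1-\eta^2}$. ∎

## Appendix D: Proof of Lemma 3.6

We use two published results.

*Local lemma* [15], [16]. Suppose that bad events are determined by independent variables. Suppose that each has probability at most p and shares variables with at most s others, where $ep(s+1)\le1$. Then all can be avoided. If the variables can be sampled and the events tested efficiently, this takes expected polynomial time.

*Rounding* [17], [18], [19]. There is an absolute constant $C_1$ with the following property. If A has at most D rows and entries in [−1, 1], then every $z\in[-1,1]^M$ can be rounded, in expected polynomial time, to a sign vector z′ with $\|A(z-z')\|_\infty\le C_1\sqrt D$.

**Step 1: A quadratic bound.** Let Γ(Δ) be the worst-case minimum cost of a certificate, over all n. Greedily color the points with $q=\Delta^2+1$ colors so that partners, and points with a common partner, receive different colors.

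Let $g_l$ be 1 on color l and 0 on higher colors. At a point i of lower color, let it equal $y_{ij}$ if i has a partner j of color l, and 1 otherwise. Such a partner is unique. With weights $2^{q-l}$, the first nonzero term at each labeled pair has the right sign and exceeds the sum of the rest by at least 1. Hence $\Gamma(\Delta)\le9(\Delta^2+1)$.

**Step 2: Fitting one point to random signatures.** Fix an integer $C_0\ge\max\{2304,\ 4C_1+4\}$. Let $M=C_0D$, $k\le D$, and $y\in\{-1,1\}^k$. Let A be a uniformly random k × M sign matrix. We claim that, with probability at least $1-e^{-D}$, the system

$$Az=\frac{M}{4\sqrt D}\,y,\qquad z\in[-1,1]^M \tag{7}$$

is feasible. When it is, rounding gives a sign vector z′ with $y_u(Az')_u\ge(C_0/4-C_1)\sqrt D\ge1$ for every row u.

To prove the claim, let $\varphi(s)=\min\{|s|,1\}$, and note that $\varphi(s)\ge\frac23s^2-\frac19s^4$. For a unit vector x and a column $a_t$ of A, the variable $\langle a_t,x\rangle$ has second moment 1 and fourth moment at most 3. Thus $\mathbb E\varphi(\langle a_t,x\rangle)\ge1/3$. Put

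$$\Psi=\sup_{\|x\|_2=1}\Big(\mathbb E\varphi(\langle a_1,x\rangle)-\frac1M\sum_t\varphi(\langle a_t,x\rangle)\Big).$$

Since φ is 1-Lipschitz, symmetrization and contraction [22] give, with independent random signs $\sigma_t$,

$$\mathbb E\Psi\le\frac2M\,\mathbb E\Big\|\sum_t\sigma_ta_t\Big\|_2\le2\sqrt{k/M}\le\frac1{24}.$$

Changing one column changes Ψ by at most 1/M. McDiarmid's inequality gives $\Pr(\Psi>1/12)\le e^{-2M/576}\le e^{-D}$.

When Ψ ≤ 1/12, we have $\|A^\top x\|_1\ge M/4$ for every unit x. The left side is the support function of the convex set $A[-1,1]^M$. That set therefore contains the Euclidean ball of radius M/4 about the origin, which proves the claim.

**Step 3: Splitting the points.** Suppose that Δ exceeds a sufficiently large absolute constant $\Delta_0$. Set

$$\ell=\lceil\ln\Delta\rceil,\qquad b=\lceil\Delta/\ell^4\rceil,\qquad D=\ell^4+\ell^3.$$

Assign the points independently and uniformly to parts $U_1,\dots,U_b$. The expected number of partners of a point in a part is at most $\ell^4$. By the Chernoff bound, a given point has more than D partners in some part with probability at most $\Delta e^{-\ell^2/3}$.

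Each such event shares variables with at most Δ² others. The local lemma gives a partition in which every point has at most D partners in every part.

**Step 4: Pairs in different parts.** Fix r. Give each $u\in U_r$ an independent uniform signature in $\{-1,1\}^M$, where $M=C_0D$. For each point v in an earlier part, form (7) from the signatures and labels of its partners in $U_r$.

Infeasibility has probability at most $e^{-D}$ and can be tested by linear programming. Each such event shares variables with at most Δ² others. By the local lemma we can make all these systems feasible. We give each v its rounded solution z′ as its signature, or any signature if it has no partner in $U_r$.

Give the points of later parts the zero vector, and let $K_r$ be the Gram matrix of all these vectors. Then $K_r$ is a sum of M matrices $gg^\top$, where each g has support exactly $U_1\cup\dots\cup U_r$. Moreover, $y_{uv}(K_r)_{uv}\ge1$ for every labeled pair joining $U_r$ to an earlier part.

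**Step 5: Assembly.** Recursively find a certificate for each $U_r$, with matrix $H_r$, and extend its vectors by zero. Concatenate the b palettes in order. All vectors in all the $H_r$ and $K_r$ are then interval vectors.

Consider the list $H_1,K_1,H_2,K_2,\dots,H_b,K_b$. For a labeled pair inside $U_r$, the first matrix with a nonzero entry is $H_r$. For a labeled pair joining $U_r$ to an earlier part, it is $K_r$. In both cases the entry is an integer of the right sign.

Going backward through the list, multiply each matrix by one plus the total weight already assigned to the vectors of later matrices. The first nonzero entry then exceeds the sum of all later ones by at least 1 in absolute value. The sum of the scaled matrices is therefore a certificate.

Under this operation, one plus the total weight is multiplicative. By induction, the binary length of each weight is at most the number of vectors.

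**Step 6: The recurrence.** We have shown that $\Gamma(\Delta)\le b\,(\Gamma(D)+4C_0D)$. For $\Delta>\Delta_0$, we have $bD\le(\Delta+\ell^4)(1+1/\ell)\le\Delta(1+2/\ell)$. Hence

$$\frac{\Gamma(\Delta)}{\Delta}\le\Big(1+\frac2\ell\Big)\Big(\frac{\Gamma(D)}D+4C_0\Big).$$

Choose $\Delta_0$ so large that the map Δ ↦ D at least halves ℓ, and that two applications take Δ below $\log_2\Delta$. After $O(\log^*\Delta)$ applications the degree bound is at most $\Delta_0$, and Step 1 applies.

The product of the factors $1+2/\ell$ is at most $e^4$. Therefore $\Gamma(\Delta)=O(\Delta\log^*\Delta)$, and the construction above achieves this bound. Each level of the recursion works on disjoint sets of points and takes expected polynomial time. ∎

## Appendix E: Proofs of Theorem 3.8 and Corollary 4.1

Matrix norms without a subscript are spectral. We use the theorem of Batson, Spielman, and Srivastava [13]. Given $\Sigma=\sum_tv_tv_t^\top$ in dimension n and 0 < ξ < 1, it finds in polynomial time weights $w_t\ge0$, of which $O(n/\xi^2)$ are nonzero, such that

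$$(1-\xi)\Sigma\preceq\sum_tw_tv_tv_t^\top\preceq(1+\xi)\Sigma.$$

**One stage.** Let R be symmetric, with zero diagonal and ‖R‖ ≤ 1/2. We construct a nonnegative combination $G=\sum_tw_tf_tf_t^\top$, using O(n) sign vectors, with

$$\|G-I-R\|\le1/8. \tag{8}$$

Let $E_{ij}=\sin(\pi R_{ij}/2)$. The spectral norm is submultiplicative under entrywise products, so the sine series gives $\|E\|\le\sinh(\pi/4)<1$. Thus I + E is a correlation matrix.

Let f be the sign vector of a centered Gaussian with covariance I + E. Two standard Gaussians of correlation c have signs of correlation $(2/\pi)\arcsin c$. Hence $\mathbb Eff^\top=I+R$.

The average Σ of $512n^2$ independent copies of $ff^\top$ satisfies $\mathbb E\|\Sigma-I-R\|_F^2\le1/512$. With probability at least 1/2 it is within 1/16 of I + R, and we resample until it is. Then ‖Σ‖ ≤ 2, and sparsifying with ξ = 1/32 proves (8). The diagonal of (8) gives $\sum_tw_t\le9/8$.

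**Theorem 3.8.** Let $R_0$ have zero diagonal and off-diagonal entries $-r_{ij}$. Put $a_s=n2^{-s}$, so that $\|R_0\|\le a_0$. Given $\|R_s\|\le a_s$, apply (8) to $R_s/(2a_s)$ to obtain $G_s$. Define

$$R_{s+1}=R_s-2a_s\operatorname{off}(G_s),$$

where off sets the diagonal to zero. This operation at most doubles the norm, so $\|R_{s+1}\|\le2a_s\cdot2\cdot\frac18=a_{s+1}$.

Run $J=\lceil\log_2(n/\epsilon)\rceil$ stages, and give the bits of stage s the weights $\alpha_t=a_sw_t$. For i ≠ j,

$$d_{ij}=\theta-\sum_{s<J}2a_s(G_s)_{ij}=\theta+r_{ij}+(R_J)_{ij}.$$

Finally, $\|R_J\|\le\epsilon$ and $\theta\le2\cdot2n\cdot\frac98\le5n$. ∎

**Corollary 4.1.** Apply Theorem 3.8 with

$$r_{ij}=-\frac{y_{ij}}2+\frac{v_{ij}}{2n^2},\qquad\epsilon=\frac1{5n^2}.$$

The visual term lies in (0, 1/4). The targets therefore have the required order, and distinct targets differ by more than 2ε. So d is faithful.

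Every triple has $d_{ij}-d_{ik}\ge3/4-2\epsilon\ge1/2$, while $4\sum_t\alpha_t\le10n$. This gives the margin, and Lemma 3.3 shows that its order is optimal.

For the lower bound on length, choose for each j an ordering of $\{1,\dots,j-1\}$ by distance from j. These choices concern disjoint sets of pairs, so each of the $\prod_{j<n}j!$ combinations extends to a ranking of all pairs. Every such ranking is Euclidean, by a small perturbation of the regular simplex [9].

There are $2^{nT}$ codes of length T. For a fixed code, the comparisons are signs of at most n³ linear forms in $\alpha\in\mathbb R^T$. These forms have at most $(n^3+1)^T$ strict sign patterns. If T bits always suffice, then

$$2^{nT}(n^3+1)^T\ge\prod_{j<n}j!=2^{(1/2-o(1))\,n^2\log_2n}.$$

Hence $T\ge(\frac12-o(1))\,n\log_2n$. ∎
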